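# Approximate proximal algorithms with cutting planes for monotone variational inequalities with finite-rank constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate proximal algorithm of Ceng, Lai and Yao when the outer approximations receive one uniformly deep cut per iteration, the $n$th cut being kept for $w_n$ iterations. The feasible set is assumed to have finite rank, which is automatic in finite dimensions. In infinite dimensions we also assume a standard interiority condition. If $w_n$ increases to infinity, however slowly, then suitable parameters depending only on $\{w_n\}$ make the whole sequence converge weakly for every solvable maximal monotone problem of this kind. Paramonotonicity, pseudomonotonicity, asymptotic feasibility and a solution common to all relaxed problems are not assumed. With bounded memory, or without finite rank, no nondecreasing parameter sequence works for all problems. A Bregman extension is given in finite dimensions.

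**Keywords:** Generalized variational inequalities; Monotone operators; Approximate proximal algorithms; Cutting planes; Weak convergence

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed and convex, and $T:D(T)\subset H\to2^H$ is monotone. The generalized variational inequality $\mathrm{GVI}(T,\Omega)$ asks for $z\in\Omega$ and $u^*\in T(z)$ such that
$$\langle u^*,x-z\rangle\ge0\qquad\forall x\in\Omega. \tag{1.1}$$
We write $S^*$ for the set of such $z$.

Outer approximation methods replace $\Omega$ by simpler sets $\Omega_n\supset\Omega$. They go back to Kelley's cutting planes [1] and were studied for (1.1) by Burachik, Lopes and Svaiter [2]. Ceng, Lai and Yao [3] combined them with inexact proximal steps. Their main theorem gives weak convergence for bounded proximal parameters $\lambda_n$ and summable errors. It assumes that $T$ is paramonotone and pseudomonotone, that all weak accumulation points of the iterates are feasible, and that

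**(A1)** some $x^*\in S^*$ and $u^*\in T(x^*)$ satisfy $\langle u^*,x-x^*\rangle\ge0$ for all $x\in\Omega_n$ and all $n$.

Condition (A1) is severe. For a nonzero linear objective it says that every relaxation, including the first, already has the exact optimal value. Paramonotonicity, for its part, excludes general saddle-point problems.

Other methods based on half-spaces avoid (A1) at some cost. Relaxed projection methods use strong monotonicity [4] or paramonotonicity [5]. For merely monotone operators one uses averages of the iterates [6,7], Tikhonov regularization [8], or exactly feasible points and Haugazeau steps [9]. The recent primal method of [10] has a convergent last iterate for strongly monotone problems, but not for all monotone ones.

For the proximal algorithm the obstacle is a conflict between two requirements. The usual way of absorbing the infeasibility of the iterates needs $\sum\lambda_n^{-2}<\infty$. Convergence for all monotone operators needs $\sum\lambda_n^{-2}=\infty$, even without constraints [11].

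In this paper we show that a slowly growing memory of cuts resolves the conflict when $\Omega$ has finite rank. Theorem 2.1 proves convergence of the algorithm of [3] without (A1), paramonotonicity, pseudomonotonicity or assumed feasibility. It uses no averaging, regularization or inner loop, and $O(\log n)$ stored cuts suffice. To our knowledge the result is new even in $\mathbb R^d$. The main new tool is Lemma 2.1.

In exchange, Theorem 2.1 requires uniformly deep cuts, finite rank, growing parameters and, in infinite dimensions, an interiority condition. Section 3 shows that finite rank, growing memory and growing parameters are each indispensable. Section 4 gives a Bregman convergence criterion that contains both theorems of [3] and the finite-dimensional case of Theorem 2.1.

Recall that the monotone operator $T$ is

(i) *paramonotone* on $\Omega$ if $x,y\in\Omega$, $u\in T(x)$, $v\in T(y)$ and $\langle u-v,x-y\rangle=0$ imply $u\in T(y)$ and $v\in T(x)$;

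(ii) *pseudomonotone* if, whenever $v_k\in T(y_k)$, $y_k\rightharpoonup y\in D(T)$ and $\limsup\langle v_k,y_k-y\rangle\le0$, each $z\in D(T)$ admits $v\in T(y)$ with $\langle v,y-z\rangle\le\liminf\langle v_k,y_k-z\rangle$.

Let $N_\Omega$ be the normal cone operator. Our assumption on $T$ is:

**(T)** $T$ is monotone, and either $T+N_\Omega$ is maximal monotone, or $T$ is paramonotone on $\Omega$ and pseudomonotone with closed convex domain.

The second alternative is the class of [3]. By Rockafellar's sum theorem [12], the first holds for every maximal monotone $T$ such that
$$D(T)\cap\operatorname{int}\Omega\ne\emptyset\quad\text{or}\quad\Omega\cap\operatorname{int}D(T)\ne\emptyset. \tag{1.2}$$

We need the following form of Minty's lemma.

**Proposition 1.1.** *Assume (T) and $S^*\neq\emptyset$. Let $\hat x\in\Omega\cap\overline{\operatorname{conv}}\,D(T)$ satisfy*
$$\langle v,y-\hat x\rangle\ge0\qquad\forall y\in\Omega\cap D(T),\ v\in T(y). \tag{1.3}$$
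*Then $\hat x\in S^*$.*

*Proof.* By (1.3), $(\hat x,0)$ is monotonically related to the graph of $T+N_\Omega$. This settles the first alternative.

In the second, take $z,u^*$ as in (1.1). For $k\ge2$ put $y_k=\hat x+(z-\hat x)/k$ and choose $v_k\in T(y_k)$. By (1.3), $\langle v_k,z-\hat x\rangle\ge0$. Also $\langle v_k,y_k-z\rangle\ge\langle u^*,y_k-z\rangle\ge0$. Hence $\langle v_k,z-\hat x\rangle=0$, and pseudomonotonicity gives $\hat u\in T(\hat x)$ with
$$0\ge\langle\hat u,\hat x-z\rangle\ge\langle u^*,\hat x-z\rangle\ge0.$$
By paramonotonicity $u^*\in T(\hat x)$, and $\langle u^*,x-\hat x\rangle=\langle u^*,x-z\rangle\ge0$ on $\Omega$. ∎

## 2. Approximate proximal algorithm with cuts for $\mathrm{GVI}(T,\Omega)$

Let $\lambda_n>0$, $\varepsilon_n\ge0$ and $e_n\in H$. The iteration is that of [3].

**Algorithm 2.1.** *Initialization.* Choose $x_0\in H$.

*Iterations.* For $n\ge1$, choose a closed convex set $\Omega_n\supset\Omega$ and find $x_n\in\Omega_n\cap D(T)$ and $u_n\in T(x_n)$ with
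$$\langle\lambda_n(x_{n-1}-x_n+e_n)-u_n,\,x_n-x\rangle\ge-\varepsilon_n\qquad\forall x\in\Omega_n. \tag{$AP_n$}$$

**Definition 2.1** ([3]). Such a sequence $\{x_n\}$ is an *almost-orbit*. It is *asymptotically feasible* (AF) if its weak accumulation points lie in $\Omega$.

We abbreviate
$$\gamma_n=1/\lambda_n,\qquad s_n=\|x_n-x_{n-1}\|,\qquad d_n=\operatorname{dist}(x_n,\Omega),\qquad E_N=\sum_{n\le N}s_n^2.$$
The letter $C$ denotes constants that may change from line to line. Define
$$m_0=0,\qquad m_r=3r(m_{r-1}+1),\qquad\alpha_r=\frac2{m_r+2}.$$
A *memory schedule* is a nondecreasing sequence of integers with $1\le w_n\le n$. We use the following conditions.

**(B1)** *Finite rank.* $\Omega+V^\perp=\Omega$ for a subspace $V$ of finite dimension $r\ge1$.

**(B2)** *Cuts.* There is $\kappa\in(0,1]$ such that, whenever $x_n\notin\Omega$, some closed half-space $\Pi_n\supset\Omega$ satisfies
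$$\operatorname{dist}(x_n,\Pi_n)\ge\kappa d_n,\qquad\Omega_j\subset\Pi_n\quad(n<j\le n+w_n).$$

**(B3)** *Parameters.* $\{\lambda_n\}$ is nondecreasing and $\sum_n\lambda_n^{-2}w_n^{-\alpha_r}<\infty$.

**(B4)** *Errors.* $\sum_n\|e_n\|<\infty$ and $\sum_n\varepsilon_n/\lambda_n<\infty$.

Condition (B1) says that the constraints involve finitely many linear functionals of $x$. There may be infinitely many constraints, and they may be nonsmooth. Condition (B4) is the error condition of [3].

Condition (B2) can be enforced without projecting onto $\Omega$ and without knowing $\kappa$. Let $P_V$ be the orthogonal projection onto $V$. Suppose $\Omega=\{g\le0\}$, where $g=g\circ P_V$ is finite and convex and $g(\bar x)<0$ for some $\bar x$. Suppose also that a closed convex set $Q\supset\Omega$ has $P_VQ$ bounded. When $g(x_n)>0$, take $v_n\in\partial g(x_n)$ and
$$\Pi_n=\{x:g(x_n)+\langle v_n,x-x_n\rangle\le0\}.$$
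Let $\Omega_j$ be the intersection of $Q$ with those $\Pi_n$ for which $n<j\le n+w_n$. There are at most $w_j$ of them. Then (B2) holds, because $\{v_n\}$ and $\{P_Vx_n\}$ are bounded and
$$\operatorname{dist}(x_n,\Pi_n)=\frac{g(x_n)}{\|v_n\|},\qquad d_n\le\frac{g(x_n)}{|g(\bar x)|}\|P_V(x_n-\bar x)\|.$$

Our first lemma says that a path through many successively separated points has superlinear length.

**Lemma 2.1.** *Let $r\ge0$ and $B,K\ge1$. For $1\le i\le M$, let $p_i\in\mathbb R$ and $y_i,\nu_i\in\mathbb R^r$ with $\|\nu_i\|\le1$. Put $G_{ij}=p_j-p_i-\langle\nu_i,y_j-y_i\rangle$. If*
$$G_{ij}\ge1\ \ (i<j),\qquad G_{ij}\ge-B\ \ (i>j),\qquad\sum_{i<M}\|y_{i+1}-y_i\|\le KM,$$
*then $M\le C(r,B)K^{m_r}$.*

*Proof.* If $i<j$ and $\|y_i-y_j\|\le\frac12$, then $\frac12\le p_j-p_i\le B+\frac12$. So a set of diameter at most $\frac12$ contains $y_i$ for at most $2B+2$ indices. This proves the case $r=0$. It also shows that
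$$\text{a ball of radius }R\ge1\text{ contains }y_i\text{ for at most }CR^r\text{ indices.} \tag{2.1}$$

Let $r\ge1$ and argue by induction. Put
$$W=\lfloor C(r-1,2B+1)(8K)^{m_{r-1}}\rfloor+1,\qquad\rho=4KW.$$
We may assume $M\ge W$. Form $\lfloor M/W\rfloor\ge M/(2W)$ disjoint blocks of $W$ consecutive indices. Call a block *short* if the path through its points has length at most $\rho$. At most $KM/\rho=M/(4W)$ blocks are not short. Hence the short blocks contain at least $M/4$ indices.

We claim that, for a short block, the convex hull $P$ of its vectors $\nu_i$ has width greater than $1/\rho$ in every direction. Otherwise there are a unit vector $e$ and $a\in\mathbb R$ with $|\langle\nu_i,e\rangle-a|\le1/(2\rho)$ on the block. Let $\pi$ be the orthogonal projection onto $e^\perp$, and put
$$y_i'=2\pi y_i,\qquad\nu_i'=\pi\nu_i,\qquad p_i'=2p_i-2a\langle e,y_i\rangle.$$
The corresponding quantities $G'_{ij}$ satisfy
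$$|G'_{ij}-2G_{ij}|=2\,|\langle\nu_i,e\rangle-a|\,|\langle e,y_j-y_i\rangle|\le1.$$
The new path has length at most $2\rho=8KW$. The induction hypothesis gives $W\le C(r-1,2B+1)(8K)^{m_{r-1}}$, a contradiction. This proves the claim.

By John's theorem [13], $P$ contains an ellipsoid whose concentric dilate by the factor $r$ contains $P$. Hence $P$ contains a ball of radius $\sigma=1/(2r\rho)$. Fix one such ball for each short block.

Take two distinct short blocks with hulls $P,P'$, ball centres $c,c'$ and first points $y,y'$. Suppose $\|c-c'\|\le\sigma$. For $i$ in the first block and $j$ in the second,
$$\langle\nu_j-\nu_i,y_j-y_i\rangle=G_{ij}+G_{ji}\ge-B.$$
Therefore $\langle\nu'-\nu,y'-y\rangle\ge-B-4\rho$ for all $\nu\in P$ and $\nu'\in P'$. If $y\ne y'$, choose $\nu=c+\sigma e$ and $\nu'=c'-\sigma e$ with $e=(y'-y)/\|y'-y\|$. This yields
$$\|y'-y\|\le(B+4\rho)/\sigma\le C\rho^2.$$

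Cover the unit ball by at most $C\rho^r$ sets of diameter at most $\sigma$. The short blocks whose centres lie in one of these sets have all their points in a single ball of radius $C\rho^2$. By (2.1), they contain at most $C\rho^{2r}$ indices. Thus $M/4\le C\rho^{3r}\le CK^{3r(m_{r-1}+1)}$. ∎

The next lemma gains a power of $w$ over the Cauchy–Schwarz inequality.

**Lemma 2.2.** *Assume (B1) and (B2). Let $J$ consist of at most $w$ consecutive indices, where $w\le w_n$ for all $n\in J$. Then*
$$\Big(\sum_{n\in J}d_n\Big)^2\le C(r,\kappa)\,w^{1-\alpha_r}\sum_{n\in J}s_{n+1}^2.$$

*Proof.* For $x_i\notin\Omega$, let $\nu_i$ be the outer unit normal of $\Pi_i$. Then $\langle\nu_i,x-x_i\rangle\le-\kappa d_i$ on $\Pi_i$, and $\nu_i\in V$ by (B1). Since $x_{i+1}\in\Pi_i$,
$$\kappa d_i\le s_{i+1}. \tag{2.2}$$
This also holds trivially when $x_i\in\Omega$. For $i,j\in J$ with $x_i\notin\Omega$ we have
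$$\langle\nu_i,x_j-x_i\rangle\le-\kappa d_i\quad(i<j),\qquad\langle\nu_i,x_j-x_i\rangle\le d_j\quad(i>j). \tag{2.3}$$
The first inequality holds because $x_j\in\Pi_i$. The second holds because the projection of $x_j$ onto $\Omega$ lies in $\Pi_i$.

Put $m=m_r$, $E=\sum_Js_{n+1}^2$ and $L=\sum_Js_{n+1}\le\sqrt{wE}$. Given $\delta>0$, suppose that exactly $M\ge1$ indices of $J$ satisfy $\delta<d_n\le2\delta$. By (2.2), $K:=L/(\kappa\delta M)\ge1$. By (2.3), Lemma 2.1 applies to these indices with $y_n=P_Vx_n/(\kappa\delta)$, $p_n=0$ and $B=2/\kappa$. It gives $M\le C(L/(\delta M))^m$, that is, $M\le C(L/\delta)^{m/(m+1)}$. Summing over $\delta,2\delta,4\delta,\dots$, we obtain
$$\#\{n\in J:d_n>\delta\}\le C(L/\delta)^{m/(m+1)}.$$

Hence the $k$th largest of the numbers $d_n$, $n\in J$, is at most $CLk^{-1-1/m}$. Estimating the $k_0$ largest by (2.2) instead, we get
$$\sum_Jd_n\le\kappa^{-1}\sqrt{k_0E}+C\sqrt{wE}\,k_0^{-1/m}.$$
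The choice $k_0=\lceil w^{m/(m+2)}\rceil$ finishes the proof. ∎

The following property of an almost-orbit will take the place of (A1). Here $t^+=\max(t,0)$.

**(D)** For each $z\in S^*$ there is $C$ such that, for all $N$,
$$\sum_{n\le N}\gamma_n\langle u_n,z-x_n\rangle^+\le C\big(1+R_N+E_N^{1/2}\big),\qquad R_N:=\max_{n\le N}\|x_n-z\|.$$

**Lemma 2.3.** *Under (B1)–(B3), $\sum_{n<N}\gamma_nd_n\le CE_N^{1/2}$ for all $N$, and (D) holds.*

*Proof.* Let $I_k$ be the set of $n<N$ with $2^k\le n<2^{k+1}$, and put $w=w_{2^k}$. Split $I_k$ into at most $2^{k+1}/w$ sets of at most $w$ consecutive indices. Lemma 2.2 and the Cauchy–Schwarz inequality give
$$\sum_{I_k}\gamma_nd_n\le C\big(2^k\gamma_{2^k}^2w_{2^k}^{-\alpha_r}\big)^{1/2}\Big(\sum_{I_k}s_{n+1}^2\Big)^{1/2}.$$
By (B3) and Cauchy's condensation test, $\sum_k2^k\gamma_{2^k}^2w_{2^k}^{-\alpha_r}<\infty$. Summing over $k$ and using Cauchy–Schwarz again proves the first assertion.

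For $z,u^*$ as in (1.1), monotonicity gives
$$\langle u_n,z-x_n\rangle\le\langle u^*,z-x_n\rangle\le\|u^*\|d_n.$$
Since $\gamma_Nd_N\le\gamma_1R_N$, (D) follows. ∎

**Lemma 2.4.** *Assume $S^*\ne\emptyset$, (B4) and (D). Then $\{x_n\}$ is bounded, $\sum s_n^2<\infty$, and $\lim_n\|x_n-z\|$ exists for every $z\in S^*$.*

*Proof.* Taking $x=z$ in $(AP_n)$ gives
$$\|x_n-z\|^2+s_n^2\le\|x_{n-1}-z\|^2+2\gamma_n\langle u_n,z-x_n\rangle^++2\|e_n\|\|x_n-z\|+2\gamma_n\varepsilon_n. \tag{2.4}$$
Summing up to each $n\le N$ yields $R_N^2+E_N\le C(1+R_N+E_N^{1/2})$. So $R_N$ and $E_N$ are bounded. The last three terms of (2.4) are then summable, and the limit exists. ∎

We can now prove the main result.

**Theorem 2.1.** *Let $\{x_n\}$ be generated by Algorithm 2.1 under (B1)–(B4). Suppose that*

*(i) $T$ satisfies (T);*

*(ii) $S^*\ne\emptyset$;*

*(iii) $\dim H<\infty$ or (1.2) holds.*

*If $\sum_n\lambda_n^{-2}=\infty$, then $\{x_n\}$ converges weakly to a solution of $\mathrm{GVI}(T,\Omega)$. Moreover,*
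$$\sum_nd_n^2<\infty,\qquad\sum_nd_n/\lambda_n<\infty. \tag{2.5}$$

*Proof.* Lemmas 2.3 and 2.4 apply. Together with (2.2) they give (2.5). In particular $\{x_n\}$ is AF.

*Case 1: $\dim H<\infty$.* We have
$$\sum_n\min(\gamma_n,1)^2\big[(\lambda_ns_n)^2+(\lambda_n\|e_n\|)^2+\varepsilon_n\big]<\infty,\qquad\sum_n\min(\gamma_n,1)^2=\infty.$$
So along some subsequence the bracket tends to $0$ and $x_n\to\hat x\in\Omega$. For $y\in\Omega\cap D(T)$ and $v\in T(y)$,
$$\langle v,x_n-y\rangle\le\langle u_n,x_n-y\rangle\le\lambda_n(s_n+\|e_n\|)\|x_n-y\|+\varepsilon_n. \tag{2.6}$$
Passing to the limit gives (1.3), so $\hat x\in S^*$ by Proposition 1.1. By Lemma 2.4, $\lim\|x_n-\hat x\|$ exists, and it must be $0$.

*Case 2: (1.2) holds.* We compare $\{x_n\}$ with exact proximal sequences, following the asymptotic equivalence method surveyed in [14].

Let $\tilde T$ be a maximal monotone extension of $T$. By [12], $A=\tilde T+N_\Omega$ is maximal monotone. Fix $z\in S^*\subset A^{-1}(0)$ and put $R=\sup_n\|x_n-z\|$. For fixed $k$ define
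$$y_k=x_k,\qquad y_n=(I+\gamma_nA)^{-1}y_{n-1}\quad(n>k).$$
Brézis and Lions [11] proved that the exact proximal sequence of a maximal monotone operator having a zero converges weakly to a zero whenever $\sum\gamma_n^2=\infty$. Thus $y_n\rightharpoonup z_k\in A^{-1}(0)$.

Put $t_n=\|y_n-y_{n-1}\|$. Firm nonexpansiveness of resolvents gives $\|y_n-z\|\le R$ and $\sum_{n>k}t_n^2\le R^2$. Write
$$y_{n-1}-y_n=\gamma_nv_n+b_n,\qquad v_n\in\tilde T(y_n),\quad b_n\in N_\Omega(y_n).$$
We claim that, with $C$ independent of $n$ and $k$,
$$\|b_n\|\le C(\gamma_n+t_n). \tag{2.7}$$

Suppose first that a closed ball $B(a,\rho)$ lies in $\Omega$, with $a\in D(T)$. For fixed $v\in T(a)$,
$$\rho\|b_n\|\le\langle b_n,y_n-a\rangle\le\langle y_{n-1}-y_n-\gamma_nv,\,y_n-a\rangle,$$
which gives (2.7).

Suppose next that $a\in\Omega\cap\operatorname{int}D(T)$. Monotone operators are locally bounded at interior points of their domains, so $\tilde T$ is bounded on some ball $B(a,\rho)\subset D(T)$. By monotonicity, $\langle v_n,a'-y_n\rangle\le C$ for all $a'$ in this ball. Hence
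$$\rho\gamma_n\|v_n\|\le\gamma_n\langle v_n,y_n-a\rangle+C\gamma_n\le\langle y_{n-1}-y_n,y_n-a\rangle+C\gamma_n,$$
and (2.7) follows again.

Put $\Delta_n=x_n-y_n$, so that $\Delta_k=0$ and $\|\Delta_n\|\le2R$. Let $n>k$. Since $y_n\in\Omega\subset\Omega_n$, $(AP_n)$ gives
$$\langle x_{n-1}-x_n,\Delta_n\rangle\ge\gamma_n\langle u_n,\Delta_n\rangle-2R\|e_n\|-\gamma_n\varepsilon_n.$$
Monotonicity and $b_n\in N_\Omega(y_n)$ give
$$\langle y_{n-1}-y_n,\Delta_n\rangle\le\gamma_n\langle u_n,\Delta_n\rangle+\|b_n\|d_n.$$
Subtracting, we obtain
$$\|\Delta_n\|^2\le\|\Delta_{n-1}\|^2+2\|b_n\|d_n+4R\|e_n\|+2\gamma_n\varepsilon_n.$$
By (2.7), for all $n\ge k$,
$$\|\Delta_n\|^2\le\eta_k^2:=C\sum_{j>k}\big(\gamma_jd_j+\|e_j\|+\gamma_j\varepsilon_j\big)+C\Big(\sum_{j>k}d_j^2\Big)^{1/2}.$$
By (2.5) and (B4), $\eta_k\to0$.

Every weak accumulation point $\hat x$ of $\{x_n\}$ therefore satisfies $\|\hat x-z_k\|\le\eta_k$ for all $k$. So $\hat x=\lim_kz_k$ is unique, and it lies in the closed set $A^{-1}(0)$. It satisfies (1.3) and belongs to $\overline{\operatorname{conv}}\,D(T)$. Proposition 1.1 completes the proof. ∎

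**Corollary 2.1.** *For every memory schedule with $w_n\to\infty$ there is a nondecreasing sequence $\{\lambda_n\}$, depending only on the schedule, with the following property. Under (B1), (B2), (B4) and (i)–(iii), every almost-orbit converges weakly to a solution. Admissible pairs include*
$$w_n=\lceil\log(n+1)\rceil,\ \ \lambda_n=\sqrt{n\log(n+1)},\qquad\text{and}\qquad w_n=\lceil n^\theta\rceil,\ \ \lambda_n=\sqrt n\quad(0<\theta\le1).$$

*Proof.* Choose $1=n_1<n_2<\cdots$ with nondecreasing gaps and $w_{n_k}\ge k$. Put $\lambda_n^2=k(n_{k+1}-n_k)$ for $n_k\le n<n_{k+1}$. Then $\sum\lambda_n^{-2}=\sum1/k=\infty$. For every $\alpha>0$ we also have $\sum\lambda_n^{-2}w_n^{-\alpha}\le\sum k^{-1-\alpha}<\infty$. The displayed pairs have the same two properties. Apply Theorem 2.1. ∎

## 3. Sharpness of the assumptions

Call a run of Algorithm 2.1 *plain* if all errors vanish and, for $j\ge2$, $\Omega_j$ is exactly the intersection of the cuts $\Pi_n$ with $1\le n<j\le n+w_n$.

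**Theorem 3.1.** *Let a memory schedule and a nondecreasing sequence $\{\lambda_n\}$ be given. In each case below there are a solvable problem, with $T$ continuous, affine and monotone on $H$, and an almost-orbit satisfying (B2) and (B4) that does not converge weakly to a solution.*

*(a) $\sum\lambda_n^{-2}<\infty$. Here $H=\mathbb R^2$ and the run is plain.*

*(b) $\sum\lambda_n^{-2}=\infty$ and $\sup w_n<\infty$. Here $H=\mathbb R^4$, the run is plain, and $\kappa$ depends only on $\sup w_n$.*

*(c) $\sum\lambda_n^{-2}=\infty$ and (B1) is not imposed. Here $H$ is separable and the run is plain.*

*(d) $\lambda_n=n^p$ with $0\le p<\frac12$. Here $H$ has finite dimension, depending on $p$, and the run need not be plain.*

*Proof.* (a) This example is classical. Let $\Omega=\Omega_n=\mathbb R^2$, let $T$ be the rotation by $\pi/2$, and let $x_0\ne0$. Then $S^*=\{0\}$, but $\|x_n\|^2=\|x_0\|^2\prod_{j\le n}(1+\gamma_j^2)^{-1}$ has a positive limit.

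In the other cases $T\equiv c$, the unit vector of a distinguished last coordinate $\xi$. Put $q_n=x_n-x_{n-1}+\gamma_nc$. Without errors, $(AP_n)$ reads
$$x_n\in\Omega_n,\qquad\langle q_n,x-x_n\rangle\ge0\quad\forall x\in\Omega_n. \tag{3.1}$$

(b) Write points as $(t,y,\xi)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and let $\Omega=[0,1]\times\{0\}\times\{0\}=S^*$. Put $w=\sup w_n$, $\theta=\pi/(2w+2)$ and $\omega_n=(\cos n\theta,\sin n\theta)$. There is $b=b(w)>0$ such that, for $n<j\le n+w$,
$$\langle\omega_n-\omega_{n-1},\omega_j-\omega_n\rangle\ge b,\qquad\langle\omega_{n-1},\omega_j-\omega_n\rangle\le0. \tag{3.2}$$

Let $a_n=\gamma_n/4$ and $a_0=a_1$. Choose $\tau\in(0,1]$ with $\tau a_1\le1$ and $w\tau^2a_1^2\le b$. Since $\sum a_n^2=\infty$, there is a sequence $t_n\in[0,1]$ with $|t_n-t_{n-1}|\le\tau a_n^2$ that takes both values $0$ and $1$ infinitely often. Define
$$x_n=(t_n,a_n\omega_n,-a_n),\qquad\Pi_{n-1}=\{x:\langle q_n,x-x_n\rangle\ge0\},\qquad\Omega_1=\Pi_0.$$
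Then $q_n=(t_n-t_{n-1},\,v_n,\,3a_n+a_{n-1})$, where
$$v_n=a_n(\omega_n-\omega_{n-1})-(a_{n-1}-a_n)\omega_{n-1},\qquad a_{n-1}\sin\theta\le\|v_n\|\le a_n+a_{n-1}.$$

For $x\in\Omega$,
$$\langle q_n,x-x_n\rangle\ge-a_n^2-a_n(a_n+a_{n-1})+(3a_n+a_{n-1})a_n>0,$$
so $\Omega\subset\Pi_{n-1}$. For $n<j\le n+w$, write $a_j\omega_j-a_n\omega_n=a_n(\omega_j-\omega_n)-(a_n-a_j)\omega_j$. By (3.2),
$$\langle q_n,x_j-x_n\rangle\ge-w\tau^2a_n^4+ba_n^2+(3a_n+a_{n-1}-\|v_n\|)(a_n-a_j)\ge0.$$
Thus each iterate satisfies all retained cuts, and (3.1) holds for the plain run.

Finally, $\langle q_n,x_n-x_{n-1}\rangle\ge\|v_n\|^2$, $\|q_n\|\le7a_{n-1}$ and $d_{n-1}=\sqrt2\,a_{n-1}$. So (B2) holds with $\kappa=\frac1{10}\sin^2\theta$. The sequence diverges because $\{t_n\}$ does.

(c) We adapt the usual worst-case example of nonsmooth optimization [15]. In $H=\ell^2\times\mathbb R$ let
$$\Pi_{k-1}=\{(y,\xi):y^k+\xi\ge0\}\quad(k\ge1),\qquad\Omega=\bigcap_{k\ge0}\Pi_k.$$
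Since $y^k\to0$, we have $\xi\ge0$ on $\Omega$, so $0\in S^*$. Let $x_n=(y_n,-a_n)$ be the plain run with $x_0=0$ and $\Omega_1=\Pi_0$. The optimality conditions for (3.1) give
$$y_n^k=y_{n-1}^k+\mu_n^k,\qquad a_n=a_{n-1}+\gamma_n-\sum_k\mu_n^k.$$
Here $\mu_n^k\ge0$, and $\mu_n^k>0$ only if $k\le n$ and $y_n^k=a_n$. Hence $y_n^k=0$ for $k>n$, and $y_n^k\ge a_k$ for $k\le n$.

We show by induction that $a_n\ge\gamma_n/2$. If this first fails at $n$, then $y_n^k\ge\gamma_k/2>a_n$ for $k<n$, so $\mu_n^k=0$ for these $k$. Also $\mu_n^n\le a_n^+<\gamma_n/2$. The formula for $a_n$ then gives $a_n>\gamma_n/2$, a contradiction.

Since $(y_n,0)\in\Omega$, we have $d_n\le a_n=\sqrt2\operatorname{dist}(x_n,\Pi_n)$, so (B2) holds. But $\|x_n\|^2\ge\frac14\sum_{k\le n}\gamma_k^2\to\infty$.

(d) Choose an integer $k\ge2$ with $4/(k-1)<1-2p$. By the standard packing bound there is $c_k\in(0,\frac12]$ such that, for every $N$, the space $\mathbb R^k$ contains $N$ unit vectors with pairwise inner products at most $1-2c_kN^{-2/(k-1)}$.

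Starting from $\theta_1=1$ and $N_0=0$, define recursively
$$\eta_j=c_kN_j^{-2/(k-1)},\quad\delta_j=(2N_j)^{-p},\quad\rho_j=\frac{\theta_j\eta_j\delta_j}{48},\quad a_j=\theta_j\eta_j\rho_j,\quad\theta_{j+1}=\frac{\theta_j\eta_j}2.$$
Here $N_j>2N_{j-1}$ is so large that $N_j\delta_ja_j\ge8$, which the choice of $k$ permits. Note that $\rho_{j+1}\le\rho_j/4$ and $a_{j+1}\le a_j$. In $\mathbb R\times\mathbb R^k\times\mathbb R$ let
$$\Omega=\{(t,y,\xi):0\le t\le1,\ \xi\ge F(y)\},\qquad F(y)=\sup_j\theta_j(\|y\|-\rho_j)^+.$$
Clearly $0\in S^*$.

Stage $j$ consists of the indices $N_j<n\le2N_j$. For these indices choose unit vectors $\omega_n$ with pairwise inner products at most $1-2\eta_j$, and put
$$x_n=(t_n,y_n,-a_j),\qquad y_n=(1+\eta_j)\rho_j\omega_n,\qquad t_n=t_{n-1}+(-1)^{j+1}/N_j.$$
Let $x_0=0$. Outside the stages put $t_n=t_{n-1}$ and $x_n=(t_n,0,0)\in\Omega$. Then $t_n$ oscillates between $0$ and $1$. Set $\Omega_n=\overline{\operatorname{conv}}(\Omega\cup\{x_n\})$ and $\varepsilon_n=0$.

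Outside the stages, $(AP_n)$ holds with $e_n=x_n-x_{n-1}$. These errors vanish except at $n=2N_j+1$, where $\|e_n\|\le3\rho_j$. So they are summable.

In stage $j$ take $e_n=0$. For $x=(t,y,\xi)\in\Omega$ we have $\xi\ge0$ and $\|y\|\le\rho_j+\xi/\theta_j$. Hence
$$\langle q_n,x-x_n\rangle\ge-\frac{\delta_ja_j}8-3\rho_j\Big(3\rho_j+\frac{\xi}{\theta_j}\Big)+\frac{\delta_j}2(\xi+a_j)\ge0,$$
because $9\rho_j^2=\frac3{16}\delta_ja_j$ and $3\rho_j/\theta_j\le\delta_j/2$. This proves (3.1).

It remains to check (B2). For $n$ in stage $j$ let
$$\Pi_n=\{(t,y,\xi):\xi\ge\theta_j(\langle\omega_n,y\rangle-\rho_j)\}\supset\Omega.$$
In the supremum defining $F(y_n)$, the terms with index below $j$ vanish and those with index above $j$ are at most $\frac32\theta_{j+1}\rho_j\le a_j$. So $F(y_n)=a_j$, and
$$d_n\le2a_j\le\sqrt2\operatorname{dist}(x_n,\Pi_n).$$
Later points of stage $j$ lie in $\Pi_n$ because $(1+\eta_j)(1-2\eta_j)-1\le-\eta_j$. Points after stage $j$ have $\|y\|\le\rho_j/2$ and $\xi\ge-a_j\ge-\theta_j\rho_j/2$, so they lie in $\Pi_n$ too. Thus $\Omega_i\subset\Pi_n$ for all $i>n$, and (B2) holds for every schedule. ∎

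Combining Corollary 2.1 and Theorem 3.1 gives two exact statements.

**Corollary 3.1.** *Call a pair $(\{w_n\},\{\lambda_n\})$ universal if every almost-orbit converges weakly to a solution whenever (B1), (B2), (B4) and (i)–(iii) of Theorem 2.1 hold, with any $r$ and $\kappa$.*

*(a) A memory schedule belongs to a universal pair with nondecreasing parameters if and only if $w_n\to\infty$.*

*(b) For $p\ge0$, the pair $w_n=n$, $\lambda_n=n^p$ is universal if and only if $p=\frac12$.*

We do not claim that the exponent $\alpha_r$ is optimal for a fixed rank.

## 4. Extension to the Bregman function-based algorithm

Let $h:H\to\mathbb R$ be differentiable, with $h-\frac12\|\cdot\|^2$ convex. Then
$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge\tfrac12\|x-y\|^2.$$

**Algorithm 4.1** ([3]). Proceed as in Algorithm 2.1, with $(AP_n)$ replaced by
$$\langle\lambda_n(\nabla h(x_{n-1})-\nabla h(x_n)+e_n)-u_n,\,x_n-x\rangle\ge-\varepsilon_n\qquad\forall x\in\Omega_n.$$

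**Theorem 4.1.** *Assume (T), $S^*\ne\emptyset$ and (B4). Suppose that a sequence generated by Algorithm 4.1 is AF and satisfies (D). Then it converges weakly to a solution in each of the following cases.*

*(a) $\{\lambda_n\}$ is bounded, and $\nabla h$ is uniformly continuous on bounded sets and sequentially weak-to-weak continuous.*

*(b) $\dim H<\infty$, $\sum\lambda_n^{-2}=\infty$, and $\nabla h$ is Lipschitz on bounded sets.*

*Proof.* The identity
$$\langle\nabla h(x_{n-1})-\nabla h(x_n),x_n-z\rangle=D_h(z,x_{n-1})-D_h(z,x_n)-D_h(x_n,x_{n-1})$$
gives (2.4) with $2D_h(z,\cdot)$ in place of $\|\cdot-z\|^2$. As in Lemma 2.4, $\{x_n\}$ is bounded, $\sum s_n^2<\infty$, and $\lim D_h(z,x_n)$ exists for all $z\in S^*$. This step does not use AF. Moreover, (2.6) holds with $\|\nabla h(x_n)-\nabla h(x_{n-1})\|$ in place of $s_n$.

In case (a), the right side of the modified (2.6) tends to $0$. By Proposition 1.1, all weak accumulation points are solutions. Let $z,z'$ be two of them. Since $D_h(z,x_n)-D_h(z',x_n)$ converges, so does $\langle\nabla h(x_n),z-z'\rangle$. Weak continuity gives $\langle\nabla h(z)-\nabla h(z'),z-z'\rangle=0$, whence $z=z'$.

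In case (b), $\|\nabla h(x_n)-\nabla h(x_{n-1})\|\le Cs_n$. The argument of Case 1 of Theorem 2.1 gives a subsequence converging to some $\hat x\in S^*$. Along it $D_h(\hat x,x_n)\to0$. So the full limit is $0$, and $x_n\to\hat x$. ∎

**Corollary 4.1.** *Let $\dim H<\infty$ and let $\nabla h$ be Lipschitz on bounded sets. Assume (T), $S^*\ne\emptyset$, (B1)–(B4) and $\sum\lambda_n^{-2}=\infty$. Then every sequence generated by Algorithm 4.1 converges to a solution of $\mathrm{GVI}(T,\Omega)$.*

*Proof.* The proofs of Lemmas 2.2 and 2.3 use the iteration only through $x_n\in\Omega_n$ and $u_n\in T(x_n)$. So (D) holds, and hence $\sum s_n^2<\infty$. By (2.2) the sequence is AF. Apply Theorem 4.1(b). ∎

**Remark 4.1.** Theorem 4.1(a) contains Theorems 2.1 and 3.1 of [3], where the assumptions on $\nabla h$ are likewise made on all of $H$. Indeed, let $T$ be paramonotone, let $x^*,u^*$ be as in (A1), and let $z\in S^*$ with associated $u\in T(z)$. Then
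$$0\le\langle u^*,z-x^*\rangle\le\langle u,z-x^*\rangle\le0,$$
so $u^*\in T(z)$. Therefore
$$\langle u_n,x_n-z\rangle\ge\langle u^*,x_n-z\rangle=\langle u^*,x_n-x^*\rangle\ge0,$$
and every term of the sum in (D) vanishes.

## References

[1] J.E. Kelley, The cutting-plane method for solving convex programs, J. Soc. Indust. Appl. Math. 8 (1960) 703–712.

[2] R.S. Burachik, J.O. Lopes, B.F. Svaiter, An outer approximation method for the variational inequality problem, SIAM J. Control Optim. 43 (2005) 2071–2088.

[3] L.C. Ceng, T.C. Lai, J.C. Yao, Approximate proximal algorithms for generalized variational inequalities with paramonotonicity and pseudomonotonicity, Comput. Math. Appl. 55 (2008), doi:10.1016/j.camwa.2007.06.010.

[4] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986) 58–70.

[5] J.Y. Bello Cruz, A.N. Iusem, Convergence of direct methods for paramonotone variational inequalities, Comput. Optim. Appl. 46 (2010) 247–263.

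[6] J.Y. Bello Cruz, A.N. Iusem, An explicit algorithm for monotone variational inequalities, Optimization 61 (2012) 855–871.

[7] R. Behling, Y. Bello-Cruz, A. Iusem, D. Liu, L.-R. Santos, On circumcentered direct methods for monotone variational inequality problems, arXiv:2506.17814 (2025).

[8] A. Iusem, A. Jofré, P. Thompson, Incremental constraint projection methods for monotone stochastic variational inequalities, arXiv:1703.00272 (2017).

[9] R. Díaz Millán, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640 (2026).

[10] Y. Yao, L.O. Jolaoso, Y. Shehu, J.-C. Yao, Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981 (2026).

[11] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

[12] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

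[13] F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, pp. 187–204.

[14] J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, J. Convex Anal. 17 (2010) 1113–1163.

[15] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.
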